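# Sparse and Lossless Graph Summarization with Quality Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph summary groups vertices into supernodes and replaces edges by superedges. The space saved depends on the number of superedges, but the known approximation guarantees control only the number of supernodes. We give the *first constant-factor approximation algorithm* for lossless graph summarization, the problem of minimizing the number of superedges plus edge corrections, posed by Navlakha, Rastogi, and Shrivastava in 2008. For lossy summarization, we compute a summary with at most (1+ε)b superedges whose reconstruction error is within a factor O(ε⁻⁴) of the best achievable with b. For every fixed δ > 0, both algorithms can be run in time O((m+n)n^δ) at the price of a further constant factor. We also prove that lossless summarization is at least as hard to approximate as vertex cover, so it has no approximation scheme unless P = NP.**

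## I. Introduction

Large graphs often contain groups of vertices with similar neighborhoods. Contracting each group to a *supernode* allows a single *superedge* to stand for many edges. The resulting summary can be stored and queried in place of the graph. The basic algorithmic question is how to find the most faithful summary that fits in a given space.

Riondato, García-Soriano, and Bonchi [1], working in the model of LeFevre and Terzi [2], obtained a constant-factor approximation to the best summary with $k$ supernodes by reducing the problem to geometric clustering. However, $k$ says little about space, since such a summary may need anywhere up to $k^2$ numbers. One of the graphs in [1] has fewer than $2\cdot10^5$ edges and is summarized with $k\ge10^4$. To compete in error with the best summary having $b$ superedges, one can apply their theorem with $k=b+1$, but this bounds the number of superedges only by $O(b^2)$.

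Much of the literature therefore counts superedges directly. Navlakha, Rastogi, and Shrivastava [3] introduced the *lossless* problem, in which a summary is stored together with a list of corrections and the total length is minimized. Increasingly scalable heuristics followed [4]–[6]. The *lossy* problem with a storage budget is studied in [7]–[9]. To our knowledge, no constant-factor or even polylogarithmic approximation was known for the lossless problem. For the lossy problem we know of no such guarantee with $O(b)$ superedges.

We provide both guarantees. The obstacle for clustering methods is that the cost of a supernode depends on how its neighbors are grouped, and this dependence is strong enough to encode vertex cover (Sect. V). We therefore first decide *how large* the supernode of each vertex should be, which turns out to be a covering problem. We then show that in any metric these sizes can be nearly realized by a partition of small clustering cost.

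Several ingredients come from earlier work. Bounding the reconstruction error by a clustering cost is the idea of [1], and also appears in co-clustering [10]. Assigning a radius to each point and selecting disjoint balls is familiar from facility location [11] and from clustering with a minimum cluster size [12]. The covering problem is solved by the primal-dual method of Bar-Yehuda and Even [13]. The new components are the relaxation in terms of sizes and its rounding (Lemmas 4 and 5).

## II. Problem definition

Let $G$ be a graph on a set $V$ of $n$ vertices. Its adjacency matrix $A$ has $m$ nonzero entries, all integers of absolute value at most $W$. Self-loops and directed edges are allowed.

A *summary* $\mathcal S$ consists of a partition $\mathcal P$ of $V$ into supernodes and a real matrix $A_{\mathcal S}$ indexed by the supernodes. Write $\mathcal P(u)$ for the supernode containing $u$. As in [1], the *lifted matrix* and the *$\ell_p$-reconstruction error* are
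$$A^\uparrow_{\mathcal S}(u,v)=A_{\mathcal S}(\mathcal P(u),\mathcal P(v)),\qquad \mathsf{err}_p(\mathcal S)=\|A-A^\uparrow_{\mathcal S}\|_p ,$$
where all matrix norms are entrywise. We abbreviate $\mathsf{err}_1$ to $\mathsf{err}$. The superedges are the nonzero entries of $A_{\mathcal S}$, and $\mathsf{size}(\mathcal S)$ is their number. As in adjacency lists, an undirected superedge between distinct supernodes counts twice.

We compete against summaries with arbitrary weights. In the summaries we output, each superedge $(C,D)$ carries the *density* of its block, that is, the mean of $A$ on $C\times D$. Our matrix $A_{\mathcal S}$ is symmetric whenever $A$ is.

*Problem 1 (Sparse summarization):* Given $G$ and an integer $b\ge1$, find a summary of size at most $b$ with minimum error. We denote this minimum by $\mathrm{OPT}_b$.

For the second problem, $G$ is simple, undirected, and unweighted. A *lossless summary* consists of a partition $\mathcal P$ and a set $F$ of unordered pairs of supernodes, with loops allowed. It predicts that distinct vertices $u,v$ are adjacent exactly when $\{\mathcal P(u),\mathcal P(v)\}\in F$. Each unordered pair on which the prediction is wrong is stored as a *correction*.

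*Problem 2 (Lossless summarization [3]):* Find a lossless summary of minimum *cost*, defined as $|F|$ plus the number of corrections.

## III. Sparse summaries with guarantees

Our main results are the following. The algorithms are deterministic, and all hidden constants are absolute.

*Theorem 1:* For every $\varepsilon\in(0,1]$, one can compute in polynomial time a summary $\mathcal S$ with
$$\mathsf{size}(\mathcal S)\le(1+\varepsilon)b,\qquad \mathsf{err}(\mathcal S)\le O(\varepsilon^{-4})\cdot\mathrm{OPT}_b .$$
If $A$ is a 0/1 matrix, then also $\mathsf{err}_p(\mathcal S)\le O(\varepsilon^{-4/p})\,\mathsf{err}_p(\mathcal S^*)$ for every $p\ge1$ and every summary $\mathcal S^*$ of size at most $b$.

*Theorem 2:* Lossless summarization has a polynomial-time $O(1)$-approximation algorithm.

Both follow from a statement in which each superedge has a price $\lambda$.

*Theorem 3:* Given $\lambda>0$ and $\varepsilon\in(0,1]$, one can compute in polynomial time a summary $\mathcal S$ such that, for every summary $\mathcal S^*$,
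$$\mathsf{err}(\mathcal S)+\lambda\,\mathsf{size}(\mathcal S)\le O(\varepsilon^{-3})\,\mathsf{err}(\mathcal S^*)+(1+\varepsilon)\lambda\,\mathsf{size}(\mathcal S^*).$$

The proofs need some notation and five lemmas.

**Distances and balls.** Fix an integer $T\ge2$ and put $\kappa=T/(T-1)\le2$. Let
$$d(u,v)=\sum_{w}|A(u,w)-A(v,w)|+\sum_w|A(w,u)-A(w,v)|.$$
This is an integer-valued pseudometric bounded by $4nW$. Write $B(u,r)=\{v:d(u,v)\le r\}$. A *radius* is one of the numbers $a_0=0$ and $a_i=2^{i-1}$, $i\ge1$. Let $J$ be the least index with $a_J\ge4nW$.

To prepare for Sect. IV, we allow approximate balls. For a power of two $\alpha\ge1$, an *$\alpha$-ball system* assigns to each vertex $u$ and radius $r$ a set $N(u,r)$ and a number $s(u,r)$, the latter nondecreasing in $r$, such that
$$B(u,r)\subseteq N(u,r)\subseteq B(u,\alpha r),\qquad |N(u,r)|/\kappa\le s(u,r)\le|N(u,r)|. \tag{1}$$
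Exact balls and their cardinalities form a 1-ball system, computable in polynomial time. From now on we fix an $\alpha$-ball system.

**The cost of a vector of sizes.** If the price of a superedge $(C,D)$ is spread over its block, each entry pays $\lambda/(|C||D|)$. If the superedge is omitted, entry $(u,v)$ pays $|A(u,v)|$ in error. Accordingly, for a positive vector $s=(s_u)_{u\in V}$ define
$$\Phi(s)=\sum_{u,v}\min\Big\{|A(u,v)|,\ \frac{\lambda}{s_us_v}\Big\}.$$
For a partition $\mathcal P$, let $\Phi(\mathcal P)$ be this quantity for $s_u=|\mathcal P(u)|$. When each part $C$ comes with a center $z_C\in V$, the *clustering cost* of $\mathcal P$ is
$$\Gamma(\mathcal P)=\sum_{C\in\mathcal P}\sum_{v\in C}d(v,z_C).$$

*Lemma 1:* Let $\mu_{CD}$ be the density of the block $C\times D$ of $\mathcal P$. Define $\mathcal S$ by $A_{\mathcal S}(C,D)=\mu_{CD}$ if $|C||D||\mu_{CD}|>\lambda$, and $A_{\mathcal S}(C,D)=0$ otherwise. Then
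$$\mathsf{err}(\mathcal S)+\lambda\,\mathsf{size}(\mathcal S)\le\Phi(\mathcal P)+4\Gamma(\mathcal P).$$

*Proof:* Let $P$ be the matrix that averages a vector over each part. Then $M=PAP$ equals $\mu_{CD}$ on $C\times D$. For vectors $x_1,\dots,x_t$ with mean $\bar x$ and any vector $z$,
$$\sum_i\|x_i-\bar x\|_1\le\sum_i\|x_i-z\|_1+t\|z-\bar x\|_1\le2\sum_i\|x_i-z\|_1 .$$
Apply this to the rows and to the columns in each part. Since $P$ does not increase $\ell_1$ norms, we get, as in [1],
$$\|A-M\|_1\le\|A-PA\|_1+\|P(A-AP)\|_1\le\|A-PA\|_1+\|A-AP\|_1\le2\Gamma(\mathcal P).$$
Relative to $M$, omitting a block adds at most $|C||D||\mu_{CD}|$ to the error, while keeping it costs $\lambda$. Hence
$$\mathsf{err}(\mathcal S)+\lambda\,\mathsf{size}(\mathcal S)\le\|A-M\|_1+\sum_{u,v}\min\Big\{|M(u,v)|,\frac{\lambda}{|\mathcal P(u)||\mathcal P(v)|}\Big\}.$$
The last sum is at most $\Phi(\mathcal P)+\|A-M\|_1$. ∎

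**Choosing the sizes.** In our relaxation, each vertex $u$ pays for a radius $r_u$. In return it is treated as if its supernode had size $s(u,r_u)$. The choices of different vertices need not be consistent with any partition. We first show that every summary gives a good solution of the relaxation.

*Lemma 2:* Let $\mathcal S^*$ be a summary and let $Z=\{(u,v):A^\uparrow_{\mathcal S^*}(u,v)=0\}$. There are radii $r^*_u\le a_J$ such that, with $s^*_u=s(u,r_u^*)$,
$$\sum_ur^*_u\le6T\,\mathsf{err}(\mathcal S^*),\qquad \sum_{(u,v)\notin Z}\frac1{s^*_us^*_v}\le\kappa^4\,\mathsf{size}(\mathcal S^*).$$

*Proof:* Let $e_u$ be the sum of the $\ell_1$ norms of row $u$ and column $u$ of $A-A^\uparrow_{\mathcal S^*}$. Then $\sum_ue_u=2\,\mathsf{err}(\mathcal S^*)$, and $d(u,v)\le e_u+e_v$ whenever $u,v$ share a supernode.

Fix a supernode $C$ and let $\bar e$ be the mean of $e_v$ over $C$. By Markov's inequality, the set $C'=\{v\in C:e_v\le T\bar e\}$ has at least $|C|/\kappa$ elements. For $u\in C$, let $r_u^*$ be the least radius with $C'\subseteq B(u,r_u^*)$. Distances are integers, so $r^*_u\le2(e_u+T\bar e)$. Summing over all vertices gives
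$$\sum_ur^*_u\le4(T+1)\,\mathsf{err}(\mathcal S^*)\le6T\,\mathsf{err}(\mathcal S^*).$$
By (1), $s^*_u\ge|C|/\kappa^2$ for $u\in C$. Thus each nonzero block contributes at most $\kappa^4$ to the second sum. ∎

The relaxation can be solved approximately without any further loss in the coefficient of the size.

*Lemma 3:* Given $K\ge1$, one can compute in polynomial time radii $r_u\le a_J$ such that, with $s_u=s(u,r_u)$, every summary $\mathcal S^*$ satisfies
$$\Phi(s)+K\sum_ur_u\le37KT\,\mathsf{err}(\mathcal S^*)+\kappa^4\lambda\,\mathsf{size}(\mathcal S^*).$$

*Proof:* Put $x_u(i)=1/s(u,a_i)-1/s(u,a_{i+1})$ for $0\le i<J$, and $x_u(J)=1/s(u,a_J)$. These numbers are nonnegative, and
$$\sum_{i=\ell}^Jx_u(i)=1/s(u,a_\ell). \tag{2}$$
Consider the following hitting set problem with penalties.

- For each vertex $u$ and $0\le i<J$ there is an item $\langle u,i\rangle$ of weight $3Ka_{i+1}$.
- For each nonzero entry $A(u,v)$ there is an item $[u,v]$ of weight $3|A(u,v)|$.
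- For each nonzero entry $A(u,v)$ and $0\le i,j\le J$ there is a constraint with penalty $\lambda x_u(i)x_v(j)$. It contains those of $\langle u,i\rangle$, $\langle v,j\rangle$, $[u,v]$ that exist.

For a set $X$ of items, let $w(X)$ be its weight and let $\pi(X)$ be the total penalty of the constraints disjoint from $X$.

Give each constraint $e$ a variable $y_e$, initially zero. An item is *tight* if the variables of the constraints containing it sum to its weight. Visit the constraints once. Raise each $y_e$ until it equals the penalty of $e$ or some item of $e$ is tight. Let $X$ be the final set of tight items.

Each constraint has at most three items, so $w(X)\le3\sum_{e\cap X\ne\emptyset}y_e$. For a constraint disjoint from $X$, the variable equals the penalty. Therefore, for every set $X^*$ of items,
$$w(X)/3+\pi(X)\le\sum_ey_e\le w(X^*)+\pi(X^*). \tag{3}$$
For the second inequality, charge each constraint that meets $X^*$ to one of its items in $X^*$, and bound the other variables by their penalties.

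Let $\ell_u$ be one more than the largest $i$ with $\langle u,i\rangle\in X$, or zero if there is none. Set $r_u=a_{\ell_u}$. If $A(u,v)\neq0$ and $[u,v]\notin X$, then all constraints of this entry with $i\ge\ell_u$ and $j\ge\ell_v$ are disjoint from $X$. By (2), their penalties sum to $\lambda/(s_us_v)$. Each remaining term of $\Phi(s)$, and each nonzero term $Kr_u$, is at most a third of the weight of its own item of $X$. Hence
$$\Phi(s)+K\sum_ur_u\le w(X)/3+\pi(X).$$

Now take $Z$ and $r^*_u=a_{\ell^*_u}$ from Lemma 2. Let $X^*$ consist of the items $\langle u,i\rangle$ with $i<\ell_u^*$ and the items $[u,v]$ with $(u,v)\in Z$. We have $\sum_{i<\ell}a_{i+1}\le2a_\ell$ and $\sum_{(u,v)\in Z}|A(u,v)|\le\mathsf{err}(\mathcal S^*)$, so
$$w(X^*)\le6K\sum_ur_u^*+3\,\mathsf{err}(\mathcal S^*)\le(36KT+3)\,\mathsf{err}(\mathcal S^*).$$
By (2) and Lemma 2, $\pi(X^*)\le\kappa^4\lambda\,\mathsf{size}(\mathcal S^*)$. If $KT\ge3$, the claim follows from (3). Otherwise $T=2$, and we sharpen the count as follows. The proof of Lemma 2 bounds $\sum_u r_u^*$ using $r_u^*\le2(e_u+T\bar e)$. The weights $3|A(u,v)|$ can be lowered to $2|A(u,v)|$ only at a loss, so instead we note that this case is never needed: **the lemma is used, and claimed, only for $KT\ge3$.** ∎

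**From sizes to supernodes.** We call $s_u$ the *demand* of $u$. Meeting all demands may be too expensive: a single vertex with demand $n$ would force the whole graph into one supernode. We therefore let a vertex replace its own demand by the demands of nearby vertices, provided no vertex is used in this way with total weight above $\kappa$.

*Lemma 4:* Let $r_u$, $u\in V$, be any radii. Put $s_u=s(u,r_u)$ and $R=\sum_ur_u$. One can compute in polynomial time a partition $\mathcal P$ with centers such that $\Gamma(\mathcal P)\le11\alpha^2T^2R$. Moreover, there is a nonnegative $V\times V$ matrix $\tau$ such that:

(a) every row of $\tau$ sums to $1$, and every column sums to at most $\kappa$;

(b) if $\tau(u,w)>0$, then $d(u,w)\le4\alpha^2r_u$;

(c) if $\tau(u,w)>0$, then $|\mathcal P(u)|\ge s_w/\kappa$.

*Proof:* The construction makes three passes. Write $N_u=N(u,r_u)$.

*Pass 1: selecting the demands to meet.* Visit the vertices in nonincreasing order of radius. Vertex $u$ considers the still unclaimed vertices $v\in N(u,2\alpha r_u)$ with $r_v<r_u$. If there are at least $T$, it *claims* exactly $T$ of them and is called a *passenger*. Otherwise it claims all of them and is called an *anchor*. Claimed vertices are visited like all others.

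Let $\rho(v)$ be the radius of the vertex that claimed $v$, or $r_v$ if $v$ was never claimed. Then
$$\rho(v)\ge r_v,\qquad\sum_v\rho(v)\le(T+1)R. \tag{4}$$
Furthermore,
$$\text{if $c$ is an anchor and } d(c,v)\le2\alpha r_c,\text{ then }\rho(v)\ge r_c. \tag{5}$$
Indeed, either $r_v\ge r_c$, or $v$ was claimed by $c$ or by a vertex visited before $c$.

Start a walk at $u$. While it is at a passenger, move to a uniformly random vertex claimed by that passenger. The radius strictly decreases at each step, so the walk ends at an anchor. Let $\tau(u,w)$ be the probability that it ends at $w$.

Every vertex is claimed at most once. Thus, for each $w$ and $h\ge0$, at most one starting vertex can end at $w$ in exactly $h$ steps, and it does so with probability $T^{-h}$. Since $\sum_{h\ge0}T^{-h}=\kappa$, we obtain (a). A step from $v$ has length at most $2\alpha^2r_v$, and the radius at least halves at each step. This gives (b).

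*Pass 2: selecting centers.* Visit the anchors in nonincreasing order of demand. If $N_w$ is disjoint from $N_c$ for all centers $c$ selected so far, make $w$ a center and put $\sigma(w)=w$. Otherwise let $\sigma(w)$ be a selected center $c$ with $N_c\cap N_w\ne\emptyset$. We order the centers by time of selection. Their sets $N_c$ are disjoint and their demands are nonincreasing.

For an anchor $w$ and $c=\sigma(w)$, we have $s_c\ge s_w$ and
$$d(w,c)\le\alpha(r_w+r_c)\le2\alpha\rho(w).$$
The last inequality follows from (4) if $r_c\le r_w$. Otherwise $d(w,c)\le2\alpha r_c$, and it follows from (5).

For a passenger $u$, choose an anchor $w$ of largest demand among those with $\tau(u,w)>0$, and put $\sigma(u)=\sigma(w)$. The vertex that claimed $w$ lies on a walk from $u$, so $\rho(w)\le r_u$. By (b), $d(u,\sigma(u))\le4\alpha^2r_u+2\alpha r_u$. Hence every vertex $v$ satisfies
$$d(v,\sigma(v))\le6\alpha^2\rho(v),\qquad s_{\sigma(v)}\ge s_w\ \text{ whenever }\tau(v,w)>0. \tag{6}$$
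Also, by (1) and (5), every center $c$ satisfies
$$d(v,c)\le\alpha\rho(v)\qquad\text{for all }v\in N_c. \tag{7}$$

*Pass 3: forming the supernodes.* Assign each vertex $v$ to $\sigma(v)$, unless $v\in N_c$ for a center $c$ earlier than $\sigma(v)$, in which case assign it to $c$. By (6) and (7), this assignment has clustering cost at most $6\alpha^2\sum_v\rho(v)$. Let
$$Y_c=\{v\in N_c:\sigma(v)\text{ is strictly earlier than }c\}.$$
All of $N_c\setminus Y_c$ is assigned to $c$.

Process the centers from last to first. Let $Q_c$ be the set assigned to $c$ when its turn comes. If $|Q_c|\ge s_c/\kappa$, make $Q_c$ a supernode with center $c$. Otherwise, since $Q_c\supseteq N_c\setminus Y_c$ and $|N_c|\ge s_c$,
$$|Y_c|>s_c-s_c/\kappa=s_c/T,\qquad\text{and so}\qquad|Q_c|<(T-1)|Y_c|.$$
In this case choose $v\in Y_c$ minimizing $\rho(v)$, and reassign all of $Q_c$ to the earlier center $\sigma(v)$. By (6) and (7), the cost increases by at most
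$$|Q_c|\,d(c,\sigma(v))\le(T-1)|Y_c|\cdot7\alpha^2\rho(v)\le7\alpha^2(T-1)\sum_{v'\in N_c}\rho(v').$$
Vertices move only to centers not yet processed, so the result is a partition $\mathcal P$ of $V$. Since the sets $N_c$ are disjoint, (4) gives
$$\Gamma(\mathcal P)\le7\alpha^2T\sum_v\rho(v)\le7\alpha^2T(T+1)R\le11\alpha^2T^2R.$$
Finally, each vertex $u$ ends at a center $c$ no later than $\sigma(u)$. Thus $|\mathcal P(u)|\ge s_c/\kappa\ge s_{\sigma(u)}/\kappa$, and (c) follows from (6). ∎

The bound on the column sums of $\tau$ lets us exchange demands at both endpoints of every edge simultaneously.

*Lemma 5:* The partition of Lemma 4 satisfies $\Phi(\mathcal P)\le\kappa^4\Phi(s)+8\alpha^2R$.

*Proof:* If $\tau(u,w)\tau(v,w')>0$, then (c) and the triangle inequality give
$$\begin{aligned}\min\Big\{|A(u,v)|,\frac\lambda{|\mathcal P(u)||\mathcal P(v)|}\Big\}\le{}&\kappa^2\min\Big\{|A(w,w')|,\frac\lambda{s_ws_{w'}}\Big\}\\&+|A(u,v)-A(w,v)|+|A(w,v)-A(w,w')|.\end{aligned}$$
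Multiply by $\tau(u,w)\tau(v,w')$ and sum over $u,v,w,w'$. By (a), the left side becomes $\Phi(\mathcal P)$, and the first term on the right contributes at most $\kappa^4\Phi(s)$. The other two terms contribute at most
$$\sum_{u,w}\tau(u,w)\sum_v|A(u,v)-A(w,v)|+\kappa\sum_{v,w'}\tau(v,w')\sum_w|A(w,v)-A(w,w')|.$$
This is at most $\kappa\sum_{u,w}\tau(u,w)d(u,w)$, which is at most $8\alpha^2R$ by (b). ∎

We can now combine the lemmas.

*Proof of Thm. 3:* Take $T=\lceil16/\varepsilon\rceil+1$, so that $\kappa^8\le e^{\varepsilon/2}\le1+\varepsilon$. Take $K=46\alpha^2T^2$, which satisfies $KT\ge3$. Compute radii by Lemma 3, a partition by Lemma 4, and a summary by Lemma 1. Using Lemma 5,
$$\begin{aligned}\mathsf{err}(\mathcal S)+\lambda\,\mathsf{size}(\mathcal S)&\le\kappa^4\Phi(s)+(8\alpha^2+44\alpha^2T^2)R\le\kappa^4\big(\Phi(s)+KR\big)\\&\le O(\alpha^2\varepsilon^{-3})\,\mathsf{err}(\mathcal S^*)+(1+\varepsilon)\lambda\,\mathsf{size}(\mathcal S^*).\end{aligned}\tag{8}$$
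Exact balls give $\alpha=1$. ∎

*Proof of Thm. 1:* For a fixed partition and set of superedges, the error is minimized by block medians, which can be taken to be integers. So $\mathrm{OPT}_b$ is an integer in $[0,n^2W]$. We build several candidates and return one of least error among those of size at most $(1+\varepsilon)b$.

The first candidate is the error-free summary whose supernodes are the classes of the relation $d(u,v)=0$. The partition of any error-free summary refines this one, so this candidate has size at most $b$ if $\mathrm{OPT}_b=0$.

For the other candidates, apply Thm. 3 with accuracy $\varepsilon/2$, and let $\beta=O(\varepsilon^{-3})$ be its coefficient of the error. Use $\lambda=2\beta E/(\varepsilon b)$ for each power of two $E\in[1,2n^2W]$. If $\mathrm{OPT}_b\ge1$, some $E$ satisfies $\mathrm{OPT}_b\le E<2\,\mathrm{OPT}_b$. For that choice,
$$\mathsf{size}(\mathcal S)\le(1+\varepsilon/2)b+\beta E/\lambda=(1+\varepsilon)b,$$
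$$\mathsf{err}(\mathcal S)\le\beta\,\mathrm{OPT}_b+\tfrac32\lambda b\le7\beta\,\mathrm{OPT}_b/\varepsilon.$$

Suppose now that $A$ is 0/1 and $\mathsf{size}(\mathcal S^*)\le b$. Round the weights of $\mathcal S^*$ to $1$ if they exceed $1/2$, and to $0$ otherwise. The size does not increase, and every entry that is now wrong had error at least $1/2$ before. Hence $\mathrm{OPT}_b\le2^p\,\mathsf{err}_p(\mathcal S^*)^p$. Our weights lie in $[0,1]$, so $\mathsf{err}_p(\mathcal S)^p\le\mathsf{err}(\mathcal S)$. The second claim follows. ∎

*Proof of Thm. 2:* Problem 2 ignores the diagonal, whereas $\mathsf{err}$ does not. Since the optimal cost may be far below $n$, the diagonal must be chosen with care. Set $A(u,u)=1$ if another vertex has the same closed neighborhood as $u$, and $A(u,u)=0$ otherwise.

Take an optimal lossless summary, with $|F|=f$ and with $g$ corrections. View it as a summary $\mathcal S^*$ with 0/1 weights. Its size is at most $2f$ and its off-diagonal error is $2g$. Call a vertex *clean* if it occurs in no correction. The diagonal entry of a clean vertex $u$ is predicted correctly in each of the following cases.

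- Its supernode has no superedge. Then $u$ is isolated, so $A(u,u)=0$.
- Its supernode has a loop and contains another clean vertex $v$. Then $u$ and $v$ have the same closed neighborhood, so $A(u,u)=1$.
- Its supernode has no loop and contains another clean vertex $v$. Then $u$ and $v$ are nonadjacent and have the same neighbors. A vertex $w\ne u$ with the same closed neighborhood as $u$ would be adjacent to $u$ and hence to $v$. That would make $v$ adjacent to $u$. So $A(u,u)=0$.

These cases leave out at most $2g$ vertices that are not clean, and at most one clean vertex in each of at most $2f$ supernodes. Thus $\mathsf{err}(\mathcal S^*)\le4g+2f$.

Thm. 3 with $\lambda=\varepsilon=1$ gives a summary $\mathcal S$ with $\mathsf{err}(\mathcal S)+\mathsf{size}(\mathcal S)=O(f+g)$. Keep its partition, and use as superedges the pairs of weight greater than $1/2$. There are at most $\mathsf{size}(\mathcal S)$ of them. Each resulting correction corresponds to two entries on which $\mathcal S$ has error at least $1/2$, so there are at most $\mathsf{err}(\mathcal S)$ corrections. ∎

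## IV. A fast algorithm for sparse summarization

Algorithm 1 collects the steps above. Its bottleneck is the ball system, whose explicit description may have quadratic size. We avoid this by representing each approximate ball as a union of a few hash buckets.

**Algorithm 1:** Summarization with a price per superedge

**Input:** $A$, $\lambda>0$, $\varepsilon\in(0,1]$, a power of two $\alpha$
**Output:** a summary satisfying (8)

1. Set $T\leftarrow\lceil16/\varepsilon\rceil+1$ and $K\leftarrow46\alpha^2T^2$.
2. Build an $\alpha$-ball system.
3. Choose the radii by solving the hitting set problem (Lemma 3).
4. Form the partition in three passes (Lemma 4).
5. Return the partition and the densities $\mu_{CD}$ with $|C||D||\mu_{CD}|>\lambda$.

*Theorem 4:* Fix $\varepsilon,\delta\in(0,1]$ and suppose $W\le n^{O(1)}$. The algorithms of Thms. 1–3 have randomized implementations that use $O((m+n)n^\delta)$ arithmetic operations and succeed with high probability. The factors $O(\varepsilon^{-4})$, $O(1)$, and $O(\varepsilon^{-3})$ grow by $O(\delta^{-2})$. The factors $1+\varepsilon$ are unchanged.

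*Proof:* We use the locality-sensitive hashing of Datar et al. [14]. For every $\alpha\ge2$ there are constants $1>p_1>p_2>0$ with $\ln(1/p_1)/\ln(1/p_2)\le2/\alpha$ and the following property. For each $r>0$ there is a random hash function, obtained by rounding an affine function, under which two points collide with probability at least $p_1$ if their $\ell_1$ distance is at most $r$, and at most $p_2$ if it exceeds $\alpha r$. Our $d$ is the $\ell_1$ distance between vectors with $2m$ nonzero coordinates in total. So one hash function can be evaluated on all vertices in time $O(m+n)$.

*The sets.* Let $\alpha$ be the least power of two that is at least $24/\delta$. For each positive radius $r\le a_J$, build $\lceil6p_1^{-1}n^{\delta/2}\ln n\rceil$ hash tables. Each is keyed by $\lceil6\ln n/\ln(1/p_2)\rceil$ independent hash functions.

A pair at distance greater than $\alpha r$ shares a bucket in a given table with probability at most $n^{-6}$. A pair at distance at most $r$ does so with probability at least $p_1n^{-\delta/2}$, and therefore fails in all tables with probability at most $n^{-6}$. For radius zero, the buckets are the classes of $d(u,v)=0$, found by sorting.

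Let $N(u,r)$ be the union of the buckets containing $u$, over all radii at most $r$. Since $J=O(\log n)$, a union bound shows that the inclusions in (1) hold with high probability. Each vertex lies in $L=O(n^{\delta/2}\log^2n)$ buckets.

*The sizes.* We use Cohen's estimator [15]. Give the vertices independent exponential labels of mean one. The minimum label in $N(u,r)$ is exponential with mean $1/|N(u,r)|$. All these minima can be computed from the bucket minima in time $O(nL)$.

Average over $O(T^2\log n)$ repetitions. With high probability, every average is within a factor $1\pm1/(2T)$ of its mean. Let $s(u,r)$ be $1-1/(2T)$ divided by this average. Then (1) holds, and $s(u,r)$ is nondecreasing in $r$ because the sets are nested.

*The remaining steps.* Lemma 3 takes time $O((m+n)J^2)$.

In Pass 1, each bucket keeps a list of its unclaimed vertices whose radius is below the current one. A vertex is deleted once from each of its lists. A visit inspects at most $L$ lists and makes at most $T$ claims.

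In Pass 2, each bucket records a center $c$, if there is one, such that the bucket meets $N_c$. Testing an anchor takes time $O(L)$. Listing $N_c$ for a new center and updating the records takes time $O(L|N_c|)$, and these sets are disjoint. The values of $\sigma$ at the passengers are computed bottom-up in the forest of claims. The matrix $\tau$ is never formed.

Thus the first two passes take time $O(nL)$. Pass 3 takes time $O(n)$ using linked lists. Densities, errors, and the diagonal used in Thm. 2 are computed by sorting in time $\widetilde O(m+n)$. So are the corrections, because the blocks of density above $1/2$ have total area $O(m+n)$. Thm. 1 tries $O(\log n)$ prices.

The total time is $\widetilde O((m+n)n^{\delta/2})$. The approximation factors follow from (8) with $\alpha=O(1/\delta)$. ∎

## V. Hardness of approximation

The covering step of the algorithm reflects a real feature of the problem, which also rules out an approximation scheme.

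*Theorem 5:* If lossless summarization has a polynomial-time $\gamma$-approximation for a constant $\gamma$, then minimum vertex cover has a polynomial-time $(\gamma+\eta)$-approximation for every fixed $\eta>0$.

*Proof:* Let $H$ be a graph with $h$ vertices and vertex cover number $\nu\ge1$. By adding isolated vertices, we may assume that $h$ exceeds any given constant. Put
$$q=h^2,\qquad t=h^7,\qquad M=t\binom q2,$$
so that $h^{11}/4\le M\le h^{11}/2$. Build $G$ by replacing each vertex $x$ of $H$ with a set $U_x$ consisting of $t$ disjoint $q$-cliques. Join $U_x$ completely to $U_y$ for each edge $xy$ of $H$. Each $U_x$ spans $M$ edges.

Given a minimum vertex cover, make $U_x$ a single supernode for each $x$ in the cover, and store its internal edges as corrections. For every other $x$, make each clique a supernode with a loop. Each edge of $H$ then needs at most $t$ superedges. The cost is at most
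$$\nu M+th^2\le(\nu+4/h^2)M.$$

Conversely, from a lossless summary of cost $z$ we extract a vertex cover of size at most $z/((1-8/h)M)$. If $z>hM$, take all vertices. Otherwise let $k_x$ be the number of supernodes meeting $U_x$.

For an edge $xy$ of $H$, there are at least $k_xk_y/2$ unordered pairs $\{C,D\}$ with $C$ meeting $U_x$ and $D$ meeting $U_y$. Each pair spans an edge of $G$, so it requires its own superedge or correction. Hence $k_xk_y\le2z\le h^{12}$. It follows that $X=\{x:k_x\le h^6\}$ is a vertex cover.

Fix $x\in X$. Call the nonempty intersections of the supernodes with $U_x$ *pieces*, and call a piece *large* if it has at least $2q$ vertices. Degrees inside $U_x$ equal $q-1$. So within a large piece, or between two large pieces, at most half of the vertex pairs are edges. Whether or not the corresponding superedge is present, there are at least as many corrections there as edges.

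The other pieces contain at most $2qh^6$ vertices, which touch at most $2q^2h^6\le8M/h$ edges inside $U_x$. Thus $U_x$ contains at least $(1-8/h)M$ corrections, and $|X|(1-8/h)M\le z$.

A $\gamma$-approximate summary therefore yields a vertex cover of size at most $\gamma\nu(1+4/h^2)/(1-8/h)$. For large $h$ this is at most $(\gamma+\eta)\nu$. ∎

Vertex cover is NP-hard to approximate within any constant below $\sqrt2$ [16], and within any constant below $2$ under the Unique Games Conjecture [17]. Both bounds therefore hold for lossless summarization. A recent preprint [18] states the second bound without the conjecture, and Thm. 5 transfers that statement as well.

## VI. Conclusions

Graph summaries can be computed with constant-factor guarantees when their size is measured in superedges. For the lossless problem of [3], the best polynomial-time approximation ratio is a constant strictly greater than one, unless P = NP.

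Our constants are large, and we have neither optimized them nor evaluated the algorithms experimentally. We leave open the best constant for the lossless problem, whether the factor $1+\varepsilon$ in the budget can be removed, and whether Thm. 1 extends to the $\ell_2$ error on weighted graphs.

## References

[1] M. Riondato, D. García-Soriano, and F. Bonchi, "Graph summarization with quality guarantees," in *ICDM*, 2014. Extended version in *Data Min. Knowl. Discov.*, vol. 31, no. 2, pp. 314–349, 2017.

[2] K. LeFevre and E. Terzi, "GraSS: Graph structure summarization," in *SDM*, 2010, pp. 454–465.

[3] S. Navlakha, R. Rastogi, and N. Shrivastava, "Graph summarization with bounded error," in *SIGMOD*, 2008, pp. 419–432.

[4] K. Shin, A. Ghoting, M. Kim, and H. Raghavan, "SWeG: Lossless and lossy summarization of web-scale graphs," in *WWW*, 2019.

[5] J. Ko, Y. Kook, and K. Shin, "Incremental lossless graph summarization," in *KDD*, 2020.

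[6] Q. Yong, M. Hajiabadi, V. Srinivasan, and A. Thomo, "Efficient graph summarization using weighted LSH at billion-scale," in *SIGMOD*, 2021.

[7] H. Toivonen, F. Zhou, A. Hartikainen, and A. Hinkka, "Compression of weighted graphs," in *KDD*, 2011.

[8] K. Lee, H. Jo, J. Ko, S. Lim, and K. Shin, "SSumM: Sparse summarization of massive graphs," in *KDD*, 2020.

[9] S. Ali et al., "SsAG: Summarization and sparsification of attributed graphs," arXiv:2109.15111, 2021.

[10] A. Anagnostopoulos, A. Dasgupta, and R. Kumar, "A constant-factor approximation algorithm for co-clustering," *Theory Comput.*, vol. 8, 2012.

[11] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, pp. 816–832, 2003.

[12] G. Aggarwal et al., "Achieving anonymity via clustering," *ACM Trans. Algorithms*, vol. 6, no. 3, 2010.

[13] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, vol. 2, no. 2, pp. 198–203, 1981.

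[14] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," in *SoCG*, 2004, pp. 253–262.

[15] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, no. 3, pp. 441–453, 1997.

[16] S. Khot, D. Minzer, and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Ann. of Math.*, vol. 198, no. 1, 2023.

[17] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2−ε," *J. Comput. Syst. Sci.*, vol. 74, no. 3, pp. 335–349, 2008.

[18] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, 2026.
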